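\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\KL}{d_{\mathsf{KL}}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\cI}{c_{\mathsf{I}}}
\newcommand{\cII}{c_{\mathsf{II}}}
\allowdisplaybreaks

\begin{document}
\title{The Minimax Regret of Online Auditing of Information Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
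\maketitle

\begin{abstract}
An auditor sees an arbitrary part of a retweet cascade and must decide whether the item being spread is fake, paying a cost $c$ for each step during which a fake item circulates. Oren-Loberman, Azar and Huleihel characterized the Bayes-optimal rule by a Bellman equation. Its state is the entire history, and solving it requires knowing which retweets will be reported in the future. We show that a closed-form rule, which uses only past posteriors, does almost as well. For an arbitrary observation law, we bound its excess risk by the increments of the optimal risk. For Markovian cascades, we find the necessary and sufficient condition under which an online rule can have vanishing excess risk uniformly over all patterns of missing data. Under this condition the optimal risk is of order $c\log(1/c)$, and the excess risk is $O(c\sqrt{\log(1/c)})$ for bounded branching. Unbounded branching costs a further factor of at most $(\log\log(1/c))^{3/2}$. On an explicit model, every online rule loses order $c\sqrt{\log(1/c)}$, and every sequential probability ratio test with constant thresholds loses a factor $\log\log(1/c)$ more.
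\end{abstract}

\section{Introduction}

False and true stories travel through social networks in measurably different ways \cite{vosoughi}. A platform can therefore try to recognize misinformation from its spreading pattern. Since a fake item does harm while the platform waits, this is a sequential testing problem. Wei et al.\ \cite{wei} solved it when the observed retweets form a single Markov chain. Oren-Loberman, Azar and Huleihel \cite{oah} let the item spread over a graph and allowed arbitrary retweets to be missing. Their main result \cite[Theorem 3]{oah} says that the optimal auditor stops when the posterior leaves an interval whose endpoints depend on the whole history.

These endpoints come from a Bellman equation that averages over all future observations. The algorithm of \cite{oah} therefore replaces them by a convergence heuristic, which has no risk guarantee. The obstacle is not only computational: an auditor does not know which retweets will be reported next, and long runs of reports may carry no information. This leads to the following question.

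\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\emph{How close to the optimal risk can an explicit rule come, if it knows nothing about the future pattern of observations?}}}
\medskip

Earlier work gives partial answers. Toma and Huleihel \cite{toma} analyze a multiclass sequential probability ratio test (SPRT), in a model where each observed retweet is conditioned on its observed predecessor. For a single Markov or hidden Markov sequence, optimal and asymptotically optimal tests are studied in \cite{fauss,fuh,sethi}. The general theory for dependent data \cite{lai,ft} gives first-order optimality when the normalized log-likelihood ratio converges, which it need not do under arbitrary missingness. Closest to our approach is the work of Ma and Tzamos \cite{ma}, who extended ski rental \cite{karlin} to stopping costs that form a supermartingale. Their rules accumulate the reciprocal of the stopping cost up to a threshold, and come within a factor $e/(e-1)$ of the optimum. We use a rule of their form, with a different threshold distribution. Our contribution is its analysis, which replaces the constant factor by $1+o(1)$ and identifies the order of the remainder.

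Theorem~\ref{thm:general} is a regret bound for an arbitrary observation law, so it covers the model of \cite{oah} on any graph. Theorem~\ref{thm:main}, our main result, treats Markovian cascades with arbitrary missing data. It gives the exact condition for uniformly vanishing regret, together with a rate. Theorem~\ref{thm:lower} shows that the rate cannot be improved for bounded branching, and that no SPRT with constant thresholds attains it. The main tool is an anti-concentration inequality for the likelihood ratio of a partially observed tree. Its proof builds on the antichain method of Erd\H{o}s \cite{erdos}, as developed in \cite{lr,agkw}.

\paragraph{Notation.} Logarithms are natural. We write $\TV$ and $\KL$ for total variation distance and Kullback--Leibler divergence. The affinity of two laws is $\sum\sqrt{pq}$. It is multiplicative over products, does not decrease under marginalization, and is at most $(1-\TV^2)^{1/2}\le e^{-\TV^2/2}$. The letters $C$ and $\theta$ denote positive constants that may change from line to line. They may depend on the model parameters, the branching bound, the prior and the error costs. They never depend on $c$ or on the pattern of observations.

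\section{Problem Formulation}

\paragraph{Learning problem.} The auditor observes $\Z_1,\Z_2,\ldots$ in a finite set $\cZ$ of types, generating the filtration $\{\cF_\ell\}$. The law of this sequence is $\P_0$ for a genuine item and $\P_1$ for a fake one. We assume that every finite string has positive probability under both laws. The item is fake with prior probability $\pi\in(0,1)$. The likelihood ratio and the posterior are
\[
\Lambda_\ell\triangleq\frac{\P_1(\Z_1,\ldots,\Z_\ell)}{\P_0(\Z_1,\ldots,\Z_\ell)},\qquad
\Pi_\ell\triangleq\frac{\pi\Lambda_\ell}{\pi\Lambda_\ell+1-\pi}.
\]
A rule consists of an almost surely finite stopping time $\T\ge1$ and a decision $\delta\in\{0,1\}$ taken at time $\T$. It may use independent randomization. For costs $\cI,\cII,c>0$, its risk is that of \cite{wei,oah},
\[
R_c(\T,\delta)\triangleq \cI(1-\pi)\P_0(\delta=1)+\cII\pi\,\P_1(\delta=0)+c\pi\,\E_1\T .
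\]
The best decision is $\delta=1$ exactly when $\cII\Pi_\T>\cI(1-\Pi_\T)$ \cite[Theorem 2]{oah}. We always use it and drop $\delta$ from the notation. Its conditional error cost is $g(\Pi_\T)$, where $g(p)\triangleq\min\{\cII p,\cI(1-p)\}$. Let $R_c^\star\triangleq\inf_\T R_c(\T)$, which is the value of the problem solved in \cite[Theorem 3]{oah}. The \emph{regret} of a rule is
\[
\Reg_c(\T)\triangleq R_c(\T)-R_c^\star .
\]

\paragraph{Probabilistic information flow.} We represent each retweet, that is, each edge of the spreading trace, by a vertex of a rooted tree. The root is the source. For $\Delta\in\{2,3,\ldots,\infty\}$, let $\mathbb{T}_\Delta$ be the tree in which the root has countably many children and every other vertex has $\Delta$ children. Every trace embeds in $\mathbb{T}_\infty$.

Each non-root vertex $v$ has a type $\W_v\in\cZ$. Under $\P_i$, the children of the root have independent types with law $\eta_i$. Given the earlier generations, the children of a vertex of type $y$ have independent types with law $\alpha_i(\cdot|y)$. Thus the types along every path form a Markov chain, as in \cite{oah}, and a complete trace has the product likelihood used in \cite{toma}. We assume that all entries of $\eta_i$ and $\alpha_i$ are at least some $\varepsilon\in(0,1/2]$, and we put $J\triangleq\log(1/\varepsilon)$.

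\paragraph{Observations.} A \emph{schedule} is any infinite sequence $\bv=(v_1,v_2,\ldots)$ of distinct non-root vertices. The $\ell$th \emph{report} is $\Z_\ell=\W_{v_\ell}$. The schedule is fixed in advance, but its order and its gaps are unrestricted. An \emph{online} rule knows the model and the costs, and at time $\ell$ it has seen only the positions $v_1,\ldots,v_\ell$ and the reports $\Z_1,\ldots,\Z_\ell$. The benchmark $R_c^\star$ is computed with the entire schedule known.

The formula in \cite[Theorem 1]{oah} conditions a report only on earlier reports along paths from the source. In the model above, reports that share an unreported ancestor are also dependent, and $\Lambda_\ell$ is the exact likelihood ratio. If that formula is instead taken as the definition of the observation law, Theorem~\ref{thm:general} below still applies.

\section{Main Results}

\subsection{An explicit sequential test}

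Draw $\mathsf U$ uniformly from $[1/2,1]$, and let
\begin{equation}\label{eq:rule}
\widehat\T\triangleq\min\Big\{\ell\ge1:\ \sum_{k=1}^{\ell}\frac{c\,\Pi_k}{g(\Pi_k)}>\mathsf U\Big\}.
\end{equation}
Each summand is the expected cost of waiting one step, divided by the expected cost of deciding now. The rule is online, has no tuning parameter, and stops by time $\cII/c+1$. For a cascade, each $\Pi_k$ is computed by one sum-product pass over the tree spanned by $v_1,\ldots,v_k$ and the root.

\begin{theorem}[Regret for arbitrary laws]\label{thm:general}
Let $\bar R(c)\triangleq R_c^\star/c$. For every pair $\P_0,\P_1$ and every $c>0$,
\begin{equation}\label{eq:oracle}
\Reg_c(\widehat\T)\le 2c\int_0^1\big[\bar R(c)-\bar R(2c/u)\big]\,du .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $\bar R(2c)/\bar R(c)\to1$ as $c\to0$, then $R_c(\widehat\T)/R_c^\star\to1$.
\item[(b)] If the two conditional laws of $\Z_\ell$ given $\cF_{\ell-1}$ are always at total variation distance at least $\gamma>0$, then $\Reg_c(\widehat\T)\le Cc$, where $C$ depends only on $\gamma,\pi,\cI,\cII$.
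\end{enumerate}
\end{theorem}

Part (b) covers complete traces, reported in chronological order, when $\eta_0\ne\eta_1$ and $\alpha_0(\cdot|y)\ne\alpha_1(\cdot|y)$ for every $y$. We will see that missing data can change the order of the regret.

\subsection{Statistical guarantees}

Write $\alpha_i^k$ for the $k$-step kernel, and consider the conditions
\begin{align}
&\inf_{k\ge0}\TV\big(\eta_0\alpha_0^k,\ \eta_1\alpha_1^k\big)>0,\tag{S1}\label{S1}\\
&\inf_{k\ge1}\ \min_{y,y'\in\cZ}\TV\big(\alpha_0^k(\cdot|y),\ \alpha_1^k(\cdot|y')\big)>0.\tag{S2}\label{S2}
\end{align}
For $\Delta<\infty$, we call the model \emph{$\Delta$-separated} if \eqref{S1} holds. We call it \emph{$\infty$-separated} if both conditions hold. The conditions fail only if the two stationary laws coincide or one of the displayed distances is zero. These are countably many nontrivial algebraic equations, so Lebesgue-almost every model is $\infty$-separated.

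For a finite set $\cA$ of non-root vertices, let $\rho(\cA)$ be the affinity of the two laws of $(\W_v)_{v\in\cA}$. For a random variable $X$, let $Q(X)\triangleq\sup_{a}\P_1(a\le X\le a+1)$.

\begin{proposition}[Uniform likelihood ratio estimates]\label{prop:llr}
Suppose that the model is $\Delta$-separated. The following bounds hold for all finite sets and all schedules in $\mathbb T_\Delta$.
\begin{enumerate}
\item[(a)] $\rho(\cA)\le Ce^{-\kappa|\cA|}$ for a constant $\kappa>0$.
\item[(b)] If $\Delta<\infty$ and $1\le n'\le n\le\lambda n'$, then $Q\big(\log\sum_{k=n'}^n\Lambda_k\big)\le C_\lambda/\sqrt n$.
\item[(c)] If $\Delta=\infty$, then $Q(\log\Lambda_n)\le C\sqrt{\log(2n)/n}$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Uniform regret]\label{thm:main}
Let $L\triangleq\log(1/c)$. The following holds for all $c$ below a positive constant.
\begin{enumerate}
\item[(a)] If the model is $\Delta$-separated, then on every schedule in $\mathbb T_\Delta$ we have $\theta cL\le R_c^\star\le CcL$ and
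\[
\Reg_c(\widehat\T)\le
\begin{cases}
Cc\sqrt L,&\Delta<\infty,\\
Cc\sqrt L\,(\log L)^{3/2},&\Delta=\infty .
\end{cases}
\]
\item[(b)] If the model is not $\Delta$-separated and $(\eta_0,\alpha_0)\ne(\eta_1,\alpha_1)$, then every online rule has regret at least $\theta$ on some schedule in $\mathbb T_\Delta$.
\end{enumerate}
\end{theorem}

Thus, for distinct hypotheses, whenever some online rule has uniformly vanishing regret, the rule \eqref{eq:rule} is uniformly within a factor $1+L^{-1/2+o(1)}$ of the optimum. The proof also shows that $\P_0$ and $\P_1$ are mutually singular on every schedule, a property stated without conditions in \cite{oah}, if and only if the model is $\Delta$-separated.

\subsection{Lower bounds}

A \emph{constant-threshold rule} stops when $\Lambda_\ell$ first enters a fixed set. The set may depend on the model and the costs. Wald's SPRT, with any choice of thresholds, is such a rule.

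\begin{theorem}[Sharpness]\label{thm:lower}
There is an $\infty$-separated model with two types such that, for all $\pi,\cI,\cII$ and all small $c$:
\begin{enumerate}
\item[(a)] Every online rule has regret at least $\theta c\sqrt L$ on some schedule in $\mathbb T_2$.
\item[(b)] Every constant-threshold rule has regret at least $\theta c\sqrt L\log L$ on some schedule in $\mathbb T_2$.
\end{enumerate}
Moreover, consider any model with $\eta_0\neq\eta_1$ and
\begin{equation}\label{eq:open}
\KL\big(\alpha_1(\cdot|z)\,\|\,\alpha_0(\cdot|z)\big)<\KL\big(\alpha_1(\cdot|z)\,\|\,\alpha_0(\cdot|y)\big)\qquad\text{for all }y\ne z .
\end{equation}
\begin{enumerate}
\item[(c)] For all small $c$, every online rule has regret at least $\theta c\sqrt L\,(\log L)^{-3/2}$ on some schedule in $\mathbb T_\infty$.
\end{enumerate}
\end{theorem}

For the model in (a) and every finite $\Delta$, the minimax regret is therefore of exact order $c\sqrt L$. The rule \eqref{eq:rule} attains this order, and no constant-threshold rule does. The schedules in (a) and (b) never report an ancestor of an earlier report, so they are compatible with chronological order. The models in (c) form a nonempty open set: \eqref{eq:open} holds when $\alpha_1$ has distinct rows and $\alpha_0$ is close to $\alpha_1$. For almost every model in this set, the minimax regret over $\mathbb T_\infty$ is $cL^{1/2+o(1)}$.

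\section{Proofs}

Throughout, $x\triangleq1/c$, $\beta\triangleq\cI(1-\pi)/\pi$, and
\[
G_\ell\triangleq\frac{g(\Pi_\ell)}{\Pi_\ell}=\min\Big\{\cII,\frac{\beta}{\Lambda_\ell}\Big\},\qquad Y_\ell\triangleq xG_\ell .
\]
Under $\P_1$, the process $1/\Lambda_\ell$ is a martingale, so $G_\ell$ is a positive bounded supermartingale. Changing measure on each event $\{\T=\ell\}$ gives $R_c(\T)=\pi c\,\E_1[\T+Y_\T]$. Define
\[
V(s)\triangleq\inf_\sigma\E_1[\sigma+sG_\sigma],\qquad \cR(\T)\triangleq\E_1[\T+Y_\T]-V(x),
\]
where $\sigma\ge1$ ranges over the $\P_1$-a.s.\ finite stopping times. Since $G$ is bounded, bounded stopping times give the same infimum, and independent randomization does not lower it. Hence $\bar R(c)=\pi V(x)$ and $\Reg_c(\T)=\pi c\,\cR(\T)$. We will repeatedly use that $\cR(\T)$ is at least the expected saving from any modification of $\T$.

\subsection{Proof of Theorem~\ref{thm:general}}

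Let $\Gamma_\ell\triangleq\sum_{k=1}^\ell1/G_k$ and $\T(s)\triangleq\min\{\ell\ge1:\Gamma_\ell>s\}$. Then $\T(s)$ is bounded and $\widehat\T=\T(x\mathsf U)$. Define
\[
F(s)\triangleq1+\int_0^s\E_1G_{\T(u)}\,du .
\]
Fix $s>0$ and put $\Xi_\ell\triangleq\ell+(s-\Gamma_{\ell-1})G_\ell$. We have $\T(u)=k$ on the interval $[\Gamma_{k-1},\Gamma_k)$, whose length is $1/G_k$. Therefore
\begin{equation}\label{eq:frac}
1+\int_0^sG_{\T(u)}\,du=\Xi_{\T(s)}\in\big[\T(s),\T(s)+1\big).
\end{equation}
On the event $\{\T(s)>\ell\}=\{\Gamma_\ell\le s\}$,
\[
\E_1[\Xi_{\ell+1}\,|\,\cF_\ell]\le\ell+1+(s-\Gamma_\ell)G_\ell=\Xi_\ell .
\]
So $\Xi_{\ell\wedge\T(s)}$ is a bounded supermartingale. For any stopping time $\sigma$ we have $\Xi_{\sigma\wedge\T(s)}\le\sigma+sG_\sigma$. This is immediate if $\sigma\le\T(s)$, and follows from \eqref{eq:frac} otherwise. Optional stopping now gives
\begin{equation}\label{eq:FV}
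\E_1\T(s)\le F(s)\le V(s).
\end{equation}
In the other direction, take $\sigma=\T(s)$ in the definition of $V(s)$. For almost every $s$ this gives $V(s)\le F(s)+sF'(s)=(sF(s))'$. Integrating,
\begin{equation}\label{eq:VF}
F(s)\ge\int_0^1V(us)\,du .
\end{equation}
Finally, averaging over $\mathsf U$,
\[
\E_1[\widehat\T+Y_{\widehat\T}]=\frac2x\int_{x/2}^x\E_1\big[\T(s)+xG_{\T(s)}\big]\,ds\le F(x)+2\big[F(x)-F(x/2)\big].
\]
By \eqref{eq:FV}, it follows that
\begin{equation}\label{eq:doubling}
\cR(\widehat\T)\le2\big[F(x)-F(x/2)\big].
\end{equation}
Bounding $F(x)$ by \eqref{eq:FV} and $F(x/2)$ by \eqref{eq:VF} proves \eqref{eq:oracle}.

The function $\bar R$ is positive and nonincreasing. Under the hypothesis of (a), $\bar R(2c/u)/\bar R(c)\to1$ for each fixed $u$, so (a) follows by bounded convergence.

For (b), and for later use, we show that stopping while $Y$ is large is costly. Fix $\gamma>0$. Call a time $k$ \emph{informative} if, for every history, the two conditional laws of $\Z_k$ given $\cF_{k-1}$ are at distance at least $\gamma$. Let $D_\ell$ be the number of times $k>\ell$ that are not informative.

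\begin{lemma}\label{lem:early}
For every $x>0$ and every rule,
\[
\cR(\T)\ge\tfrac12\,\E_1\big[Y_\T;\ 4D_\T\le Y_\T\big]-C,
\]
where $C$ depends only on $\gamma,\beta,\cII$.
\end{lemma}

\begin{proof}
Let $\widetilde Y_\ell\triangleq x\beta/\Lambda_\ell\ge Y_\ell$. On the event $\{4D_\T\le Y_\T\}$, replace $\T$ by $\tau\triangleq\min\{\ell\ge\T:\widetilde Y_\ell\le1\}$. In conditional $\P_1$-expectation, each step multiplies $\widetilde Y^{1/2}$ by the affinity of the two conditional laws. By Markov's inequality,
\[
\P_1(\tau>\T+D_\T+j\,|\,\cF_\T)\le\widetilde Y_\T^{1/2}e^{-\gamma^2j/2}.
\]
Hence $\E_1[\tau-\T+Y_\tau\,|\,\cF_\T]\le D_\T+C+C\log^+\widetilde Y_\T$. Also $\log^+\widetilde Y_\T\le\log^+Y_\T+\beta/(\cII\Lambda_\T)$, and $C\log^+y-y/4$ is bounded above. The conditional saving is therefore at least $Y_\T/2-C-C/\Lambda_\T$. The claim follows since $\E_1[1/\Lambda_\T]\le1$.
\end{proof}

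In case (b) we have $D_\ell=0$ for all $\ell$. A rule with $\cR(\T)\le1$ then has $\E_1Y_\T\le C$. Using the same rule at $2x$ gives $V(2x)\le V(x)+C$, for every $x>0$. The integrand in \eqref{eq:oracle} is thus at most $C\lceil\log_2(2/u)\rceil$, which is integrable. \qed

\subsection{Proof of Proposition~\ref{prop:llr}}

Let $\gamma>0$ be a lower bound for the infimum in \eqref{S1}, and also for that in \eqref{S2} if $\Delta=\infty$. We work on the finite tree spanned by the root and the vertices under consideration. Revealing vertices in order of depth shows that any assignment of types to $k$ vertices has probability at least $\varepsilon^k$. This remains true given the type of a common strict ancestor. In particular,
\begin{equation}\label{eq:bounded}
|\log\Lambda_k|\le Jk .
\end{equation}

To \emph{cut} at a vertex is to detach it from its parent and draw its type from $\eta_i$. One cut changes every probability by a factor in $[\varepsilon,1/\varepsilon]$. Cutting at several vertices splits the tree into independent \emph{pieces}. The law of a piece after cutting is its \emph{free law}. For a piece that does not contain the root, this is the law of our model with the top vertex of the piece placed as a child of the root.

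\paragraph{Proof of (a).} \emph{Step 1: stars.} Suppose that a vertex $t$ has $r$ children whose subtrees meet $\cA$. We claim that
\begin{equation}\label{eq:star}
\rho(\cA)\le Ce^{-\gamma^2r/2}.
\end{equation}
Keep one element of $\cA$ from each of these subtrees. If $t$ is the root, their types are independent, and \eqref{S1} gives the claim. If $t$ is not the root and $\Delta<\infty$, then $r\le\Delta$ and the claim is trivial. Otherwise, each of the two laws is a mixture of product laws, indexed by the type of $t$. By \eqref{S2}, any component of one mixture and any component of the other have affinity at most $e^{-\gamma^2r/2}$. Subadditivity of the square root gives \eqref{eq:star} with $C=|\cZ|$.

\emph{Step 2: $\rho(\cA)\to0$ uniformly as $|\cA|\to\infty$.} By \eqref{eq:star}, it suffices to prove this for each fixed $r$ among sets whose spanned tree has at most $r$ children at every vertex. Let $\nu_i$ be the stationary law of $\alpha_i$. After $h$ steps from any initial law, the chain is within $(1-\varepsilon)^h$ of $\nu_i$ in total variation. By \eqref{S1}, there is thus a set $B\subset\cZ$ with $|\nu_0(B)-\nu_1(B)|\ge\gamma$.

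Under $\P_i$, put $\zeta_v\triangleq\mathbf 1\{\W_v\in B\}-\nu_i(B)$. If $u$ and $v$ are at distance more than $2h$, one of them, say $v$, lies more than $h$ generations below their last common ancestor. Conditioning on $\W_u$ and on the type of that ancestor (if it is not the root) gives $|\E_i\zeta_u\zeta_v|\le(1-\varepsilon)^h$. Hence
\[
\E_i\Big(\frac1{|\cA|}\sum_{v\in\cA}\zeta_v\Big)^2\le\frac{(r+2)^{2h}}{|\cA|}+(1-\varepsilon)^h .
\]
Take $h$ large and then $|\cA|$ large. By Chebyshev's inequality, the empirical frequency of $B$ distinguishes the hypotheses with vanishing error. The total variation distance tends to one, so the affinity tends to zero. We can therefore fix $m\ge2$ such that
\begin{equation}\label{eq:m}
\rho(\cA)\le\varepsilon^4/e\qquad\text{whenever }|\cA|\ge m .
\end{equation}

\emph{Step 3: blocks.} Choose a deepest non-root vertex whose remaining subtree contains at least $m$ elements of $\cA$. Cut there, remove that subtree, and repeat while possible. We call the removed pieces the \emph{blocks} of $\cA$, and write $b$ for their number.

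In each piece, including the one containing the root, every child of the top vertex leads to fewer than $m$ elements of the piece. So if the piece has $a$ elements of $\cA$, at least $(a-1)/m$ such children lead to an element. By \eqref{eq:star}, the free affinity of these $a$ elements is at most $Ce^{-\gamma^2a/(2m)}$. For a block it is also at most $\varepsilon/e$, by \eqref{eq:m}. Using the first bound for large $a$ and the second for the remaining $a$, we find $\kappa\in(0,\gamma^2/(2m)]$ such that every block has free affinity at most $\varepsilon e^{-\kappa a}$. Undoing the $b$ cuts multiplies the affinity by at most $\varepsilon^{-b}$. This proves (a).

\paragraph{Two tools.} The first tool is a form of the Littlewood--Offord argument; compare \cite{erdos,lr,agkw}.

\begin{lemma}\label{lem:anti}
Let $\Psi$ be a real function of independent finite-valued variables $\xi_1,\ldots,\xi_r$, and fix $\omega>0$. For two values of $\xi_j$, write $a\prec a'$ if replacing $a$ by $a'$ raises $\Psi$ by at least $\omega$, whatever the other coordinates are.
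\begin{enumerate}
\item[(i)] If the law of each $\xi_j$ is a mixture of uniform laws on chains $a_1\prec\cdots\prec a_k$, with a common $k\ge2$, then $Q(\Psi)\le C_\omega/(k\sqrt r)$.
\item[(ii)] If each $\xi_j$ has two values $a\prec a'$, each of probability at least $p>0$, then $Q(\Psi)\le C_{\omega,p}/\sqrt r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), condition on the chains. The points at which $\Psi$ lies in a given interval shorter than $\omega$ form an antichain in $\{1,\ldots,k\}^r$. No antichain is larger than the largest level set of the coordinate sum \cite{dbtk}. Every such level set has uniform probability at most $2/(k\sqrt r)$ \cite[eq.~(5)]{mr}. Covering a unit interval by such intervals proves (i).

For (ii), write the law of each $\xi_j$ as a mixture that gives weight $2p$ to the uniform law on $\{a,a'\}$. By Chebyshev's inequality, at least $pr$ coordinates use this component, except with probability $2/(pr)$. Condition on the set of these coordinates and on the values of the others, and apply (i) with $k=2$.
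\end{proof}

\begin{lemma}\label{lem:select}
Let $\cK$ be a set of non-root vertices of the tree spanned by $v_1,\ldots,v_n$, and consider the pieces defined by cutting at $\cK$. One can select at least $|\cK|/4$ pieces with tops in $\cK$ so that the following holds in the original, uncut model.
\begin{enumerate}
\item[(i)] Under $\P_1$, given all types outside the selected pieces, these pieces are independent. The conditional law of each is within a factor $\varepsilon^{\pm3}$ of its free law.
\item[(ii)] For a selected piece, let $X_k$ be the free log-likelihood ratio of its reports up to time $k\le n$. If only the reports in this piece are changed, the changes in $\log\Lambda_k$ and in $X_k$ differ by at most $8J$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pieces with tops in $\cK$ form a rooted forest. At least half of them have at most one child piece. Among these, select the larger class by parity of depth in the forest. The selected pieces are pairwise nonadjacent, and each is joined to the rest of the tree by at most two edges.

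The joint law is a product over edges, which gives the conditional independence. Before normalization, the boundary edges reweight the free law by a factor in $[\varepsilon^2,1/\varepsilon]$. This proves (i). Cutting just the boundary edges of one piece shows that $\log\Lambda_k$ is within $4J$ of $X_k$ plus a function of the other reports. This proves (ii).
\end{proof}

\paragraph{Proof of (b).} Let $\cA\triangleq\{v_1,\ldots,v_{n'}\}$ and $\Phi\triangleq\log\sum_{k=n'}^n\Lambda_k$. Let $b$ be the number of blocks of $\cA$, and let $f$ be the number of children of the root whose subtrees meet $\cA$. We prove that, for finite or infinite $\Delta$ and any $q>0$,
\begin{equation}\label{eq:many}
\max\{b,f\}\ge qn\quad\Longrightarrow\quad Q(\Phi)\le C_q/\sqrt n .
\end{equation}
If $\Delta<\infty$, then $n'\le(1+m\Delta)b+mf$, so (b) follows from \eqref{eq:many}.

We use the following observation. Whatever the earlier reports are, the next report has a value with conditional likelihood ratio at least one, and a value with conditional likelihood ratio at most one. So any partial assignment can be extended in time order with a nondecreasing likelihood ratio, or with a nonincreasing one.

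Suppose that $b\ge qn$. Apply Lemma~\ref{lem:select} with $\cK$ the set of tops of the blocks. At least $qn/8$ selected pieces contain at most $8/q$ of the first $n$ reports each. Consider one of them. It contains at least $m$ elements of $\cA$, so by \eqref{eq:m} the free expectation $\E_1e^{-X_{n'}/2}$ is at most $\varepsilon^4/e$. Some assignment of its reports up to time $n'$ thus has $X_{n'}\ge8J+2$. Extend it so that $X_k\ge8J+2$ for all $n'\le k\le n$. There is also an assignment with $X_k\le0$ for all $k$.

By Lemma~\ref{lem:select}(ii), switching from the second assignment to the first raises $\log\Lambda_k$ by at least $2$, simultaneously for all $n'\le k\le n$. It therefore raises $\Phi$ by at least $2$. Both assignments have conditional probability at least $\varepsilon^{3+8/q}$. Conditioning on everything outside these pieces and applying Lemma~\ref{lem:anti}(ii) gives \eqref{eq:many}.

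Suppose instead that $f\ge qn$. The $f$ subtrees are independent, and their log-likelihood ratios add exactly. At least half of them contain at most $2/q$ of the first $n$ reports. In each, the first report occurs by time $n'$, and by \eqref{S1} it has a value with likelihood ratio at least $1+\gamma$. Extending as before, we get two assignments, each of probability at least $\varepsilon^{2/q}$, whose exchange raises $\Phi$ by at least $\log(1+\gamma)$. Lemma~\ref{lem:anti}(ii) again gives \eqref{eq:many}.

\paragraph{Proof of (c).} Keep the notation above, with $n'=n$. Call a vertex \emph{light} if its full subtree contains between $1$ and $m-1$ elements of $\cA$. For a non-root vertex $t$, let $r(t)$ be its number of light children.

\emph{Step 1: one hub.} We claim that, if $r(t)\ge1$, then
\begin{equation}\label{eq:hub}
Q(\log\Lambda_n)\le C/\sqrt{r(t)} .
\end{equation}
Condition on all types outside the subtrees of the light children of $t$. Let $\xi_j$ be the vector of reports in the $j$th subtree, and let $p_{ij}(\cdot|y)$ be its law under $\P_i$ given $\W_t=y$. The $\xi_j$ are conditionally independent, and each of their values has probability at least $\varepsilon^m$.

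The likelihood under $\P_i$ has the form $\sum_ya_i(y)\prod_jp_{ij}(\xi_j|y)$, where the $a_i(y)\ge0$ depend only on the other reports. Compare each of the two sums with its largest term. This shows that $\log\Lambda_n$ is always within $\log|\cZ|$ of one of the at most $|\cZ|^2$ variables
\[
\log\frac{a_1(y')}{a_0(y)}+\sum_j\log\frac{p_{1j}(\xi_j|y')}{p_{0j}(\xi_j|y)},\qquad a_0(y)\,a_1(y')>0 .
\]
By \eqref{S2}, each summand takes a value at least $\log(1+\gamma)$ and a value at most $0$. Lemma~\ref{lem:anti}(ii) and a union bound over $(y,y')$ prove \eqref{eq:hub}.

\emph{Step 2: counting.} Let $M\ge m$ be a constant, fixed in Step 3. Consider a child of the top of a block that leads to an element of that block. Either it is light, or its subtree contains a child block of that block. There are at most $b$ children of the second kind in total. Hence
\[
n\le mf+(1+m+mM)\,b+m\sum_{t:\,r(t)\ge M}r(t).
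\]
If the first two terms add up to at least $n/2$, then \eqref{eq:many} finishes the proof. Otherwise the last sum is at least $n/(2m)$. Grouping its terms dyadically, we find $K\ge M$ such that the set $\cK\triangleq\{t:K\le r(t)<2K\}$ satisfies
\begin{equation}\label{eq:dyadic}
K|\cK|\ge\theta n/\log(2n).
\end{equation}

\emph{Step 3: combining hubs.} Apply Lemma~\ref{lem:select} to $\cK$, and condition on the types outside the selected pieces. Since $M\ge m$, the subtree of a light vertex contains no vertex of $\cK$. So the piece with top $t$ contains the subtrees of all light children of $t$, and \eqref{eq:hub} applies to its free law. By Lemma~\ref{lem:select}(i), its variable $X_n$ lies in any given closed interval of length $8J+1$ with conditional probability at most $C_1/\sqrt K$. The constant $C_1$ does not depend on $M$. Take $M\ge16C_1^2$ and $k\triangleq\lfloor\sqrt K/(2C_1)\rfloor\ge2$, so that this probability is less than $1/k$.

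Order the assignments of the piece by the value of $X_n$. Generate its assignment as the quantile at level $(u+j)/k$, with $u$ uniform on $(0,1)$ and $j$ independent and uniform on $\{0,\ldots,k-1\}$. Given $u$, consecutive values of $j$ give values of $X_n$ more than $8J+1$ apart. Otherwise the closed interval between them would have probability at least $1/k$. By Lemma~\ref{lem:select}(ii), the $k$ assignments form a chain for $\Psi=\log\Lambda_n$ with $\omega=1$. Lemma~\ref{lem:anti}(i) gives $Q(\log\Lambda_n)\le C/\sqrt{K|\cK|}$, and \eqref{eq:dyadic} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof of (a).} Let $n'\triangleq\lfloor L/(2J)\rfloor$ and $N\triangleq\lceil L/\kappa\rceil$. By Proposition~\ref{prop:llr}(a),
\begin{equation}\label{eq:hell}
\E_1\Lambda_n^{-1/2}\le Ce^{-\kappa n}.
\end{equation}
Since $G_n\le(\cII\beta/\Lambda_n)^{1/2}$, stopping at time $N$ gives $V(x)\le N+C$. By \eqref{eq:bounded}, for $\ell\le n'$ we have $\Lambda_\ell\le\sqrt x$, and so $Y_\ell\ge\theta\sqrt x$. Thus $\ell+Y_\ell\ge n'$ for all $\ell$ when $c$ is small. This proves $\theta cL\le R_c^\star\le CcL$.

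By \eqref{eq:frac} and \eqref{eq:doubling},
\[
\cR(\widehat\T)\le2+2\,\E_1\big[\T(x)-\T(x/2)\big]=2+2\sum_{n\ge1}\P_1(E_n),\qquad E_n\triangleq\{x/2<\Gamma_n\le x\}.
\]
On $E_n$ we have $\Lambda_n\le\beta x$. By \eqref{eq:hell} and Markov's inequality, $\P_1(E_n)\le C\sqrt x\,e^{-\kappa n}$. The terms with $n>N$ therefore contribute at most $C$. Now let $n\le N$.

Suppose that $\Delta<\infty$. Since $1/G_k=\max\{1/\cII,\Lambda_k/\beta\}$, for small $c$ we have
\[
0\le\Gamma_n-\frac1\beta\sum_{k=n'}^n\Lambda_k\le N\Big(\frac1{\cII}+\frac{\sqrt x}\beta\Big)\le\frac x4,
\]
where the sum is empty if $n<n'$. So $E_n$ forces $n\ge n'$ and $\sum_{k=n'}^n\Lambda_k\in[\beta x/4,\beta x]$. The ratio $N/n'$ is bounded, so Proposition~\ref{prop:llr}(b) gives $\P_1(E_n)\le C/\sqrt n$. Summing over $n\le N$ gives $\cR(\widehat\T)\le C\sqrt L$.

Suppose that $\Delta=\infty$. On $E_n$ we have $Y_n\ge1$, and $Y_k<2N$ for some $k\le n$. By the maximal inequality, the supermartingale $Y$ exceeds $N^3$ after first falling below $2N$ with probability at most $2/N^2$. Outside this event, $E_n$ forces $Y_n\in[1,N^3]$. Since $N^3<\cII x$ for small $c$, this confines $\log\Lambda_n$ to a fixed interval of length $3\log N$. Proposition~\ref{prop:llr}(c) gives
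\[
\P_1(E_n)\le\frac2{N^2}+C\log N\sqrt{\frac{\log(2n)}n}.
\]
Summing over $n\le N$ gives $\cR(\widehat\T)\le C\sqrt L\,(\log L)^{3/2}$.

\paragraph{Proof of (b).} We first construct a schedule $\bv$ on which the two laws are not singular. If \eqref{S1} fails, choose $k_1,k_2,\ldots$, not necessarily distinct, whose distances in \eqref{S1} have sum less than $1/2$. Let $v_j$ be a vertex of depth $k_j+1$ in the $j$th subtree of the root. The two product laws are then within distance $1/2$.

If $\Delta=\infty$ and \eqref{S2} fails, choose a pair $(y,y')$ and integers $k_j$ in the same way. Fix a child $t$ of the root, and let $v_j$ lie $k_j$ generations below $t$, in the subtree of its $j$th child. The laws of the reports under $\P_0(\cdot|\W_t=y)$ and $\P_1(\cdot|\W_t=y')$ are within distance $1/2$. Both conditioning events have positive probability, so the unconditional laws are not singular.

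On $\bv$, the bounded supermartingale $G_\ell$ has a limit $G_\infty$. Writing $\E_1G_\ell$ as a sum over strings shows that it is at least $\min\{\cII,\beta\}(1-\TV(\P_0,\P_1))$. Hence $a\triangleq\E_1G_\infty>0$. Stopping at time $\lceil\sqrt x\rceil$ gives $V(x)\le(a+o(1))x$ on $\bv$.

Let $n\triangleq\lfloor ax/4\rfloor$. Let $\bv'$ agree with $\bv$ up to time $n$, and then report pairs consisting of a fresh child of the root and one of its children. These pairs are i.i.d., with different laws under the two hypotheses. Stopping at time $n+\lceil\sqrt x\rceil$ gives $V(x)\le(a/4+o(1))x$ on $\bv'$.

For an online rule, $q\triangleq\P_1(\T>n)$ and $\E_1[G_\T;\T\le n]$ are the same on both schedules. On $\bv$ we have $G_\T\ge\E_1[G_\infty|\cF_\T]$. This gives $\E_1G_\T\ge a$ on $\bv$, and $\E_1[G_\T;\T\le n]\ge a-\cII q$ on both schedules. Therefore
\[
\cR(\T)\ge\Big(\frac{qa}4-o(1)\Big)x\ \text{ on }\bv,\qquad
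\cR(\T)\ge\Big(\frac{3a}4-\cII q-o(1)\Big)x\ \text{ on }\bv'.
\]
The first bound is at least $\theta x$ if $q\ge a/(2\cII)$, and the second is at least $\theta x$ otherwise. Multiplying by $\pi c$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We insert a run of uninformative reports shortly before the auditor would stop. A short run should be waited out and a long one should not, but an online rule cannot tell which it is facing. In the next lemma, $D_k$ is the count from Lemma~\ref{lem:early}, computed on $\bv$.

\begin{lemma}\label{lem:two}
Let $1\le d\le r$, let $\bv$ and $\bv'$ agree up to time $n+d$, and let $E\in\cF_n$. Suppose that:
\begin{enumerate}
\item[(i)] On $E$, we have $Y_n\le r/2$, and $Y_k\ge4D_k+2d$ for all $k\le n$.
\item[(ii)] On $E$, outside an event of $\P_1$-probability at most $1/r$, the schedule $\bv'$ has $Y_{n+j}\ge Y_n-j/2$ for all $0\le j\le r$.
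\end{enumerate}
Then every online rule has $\cR(\T)\ge\frac d4\P_1(E)-C$ on $\bv$ or on $\bv'$.
\end{lemma}

\begin{proof}
The event $E\cap\{\T\le n+d\}$, and the value of $Y_\T$ on it, are the same for both schedules. On this event, outside the exceptional one, $Y_\T\ge4D_\T+d$. Lemma~\ref{lem:early} gives
\[
\cR(\T)\ge\tfrac d2\,\P_1(E,\ \T\le n+d)-C\qquad\text{on }\bv .
\]
On $\bv'$, modify the rule to stop at time $n$ on $E\cap\{\T>n\}$. The saving is $\T-n+Y_\T-Y_n$. It is always at least $-r/2$, and outside the exceptional event it is at least $\frac12\min\{\T-n,r\}$. Hence
\[
\cR(\T)\ge\tfrac d2\,\P_1(E,\ \T>n+d)-C\qquad\text{on }\bv' .
\]
Adding the two bounds proves the lemma.
\end{proof}

\paragraph{The model.} Let $\cZ=\{-1,1\}$, $\mu\triangleq\frac{15}2-\sqrt{46}\approx0.718$ and $a\triangleq\frac14-\frac\mu2\approx-0.109$. Define
\[
\eta_1(z)\triangleq\frac{1+\mu z}2,\qquad\alpha_1(z|y)\triangleq\frac{1+z(a+y/2)}2 .
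\]
Define $\eta_0$ and $\alpha_0$ by replacing $(\mu,a)$ with $(-\mu,-a)$. Thus $\P_0$ is the image of $\P_1$ under a global change of sign.

Under $\P_1$, the mean type at depth $k+1$ is $\frac12(1-2^{-k})-\mu(1-2^{1-k})$. This equals $1/4$ for $k=1$, is irrational for $k\ne1$, and tends to $2a\ne0$. So \eqref{S1} holds. The means of the two laws in \eqref{S2} differ by $4a(1-2^{-k})+2^{-k}(y'-y)$. This is irrational and tends to $4a\neq0$, so \eqref{S2} holds.

Let $t_j$ be the $j$th child of the root. Let $u_j$ be a child of $t_j$, and let $u_j'$ be a grandchild of $t_j$ through its other child. Put $\xi=\W_{u_j}$ and $\xi'=\W_{u_j'}$. Under $\P_1$, given $\W_{t_j}=y$, they are independent with means $a+y/2$ and $3a/2+y/4$. Hence
\[
\E_1\xi=\frac14,\qquad\mu'\triangleq\E_1\xi'=\frac38-\frac\mu2,\qquad\E_1\xi\xi'=\frac{\mu'}4+\frac{1-\mu^2}8=4\mu'.
\]
The last equality is equivalent to $\mu^2-15\mu+41/4=0$, which our $\mu$ satisfies. These three moments determine the joint law, so
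\[
\P_1(\xi,\xi')=\tfrac14(1+\xi/4)(1+4\mu'\xi\xi'),\qquad
\P_0(\xi,\xi')=\tfrac14(1-\xi/4)(1+4\mu'\xi\xi').
\]
Reporting $u_j$ thus multiplies $\Lambda$ by $(5/3)^\xi$, and reporting $u_j'$ afterwards leaves $\Lambda$ unchanged.

On the \emph{base schedule} $u_1,u_2,\ldots$, every time is informative with $\gamma=1/4$. Under $\P_1$, the process $\log\Lambda_\ell/\log(5/3)$ is a $\pm1$ random walk that steps up with probability $5/8$. Its first passage time to an integer level $h\ge1$ is at least $h$, and has mean $4h$ and variance $60h$. By Chebyshev's inequality, this time lies in a fixed interval of length $C\sqrt h$ with probability at least $3/4$. For $d\le n$, let $\bv(n,d)$ be the base schedule with $u_1',\ldots,u_d'$ inserted after time $n$.

\paragraph{Proof of (a).} On the base schedule, let $\tau$ be the first time with $Y_\tau\le L/2$. For small $c$, this is a first passage time to a level $h\in[3L/2,3L]$. So there is $n\ge L$ such that $E\triangleq\{\tau=n\}$ has probability at least $\theta/\sqrt L$. On $E$ we have $Y_k\ge3L/10$ for all $k\le n$.

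Apply Lemma~\ref{lem:two} with $d=\lfloor L/20\rfloor$, $r=n$, $\bv=\bv(n,d)$ and $\bv'=\bv(n,n)$. Condition (i) holds because $D_k\le d$. Condition (ii) holds because $Y$ is constant during the inserted reports. We obtain $\cR(\T)\ge\theta\sqrt L$.

\paragraph{Proof of (b).} Run the constant-threshold rule on the base schedule. If $\P_1(Y_\T>L^{2/3})\ge1/4$, then Lemma~\ref{lem:early} gives $\cR(\T)\ge L^{2/3}/8-C$, which suffices.

Otherwise, let $\tau$ be the first time with $Y_\tau\le L^{2/3}$. This is again a first passage time to a level in $[3L/2,3L]$. With probability at least $1/2$, we have $\T\ge\tau$ and $\tau$ lies in a fixed interval of length $C\sqrt L$. On this event, each of the $\lfloor\frac12\log L\rfloor$ times $n$ just before $\tau$ satisfies
\[
n\ge L,\qquad\T>n,\qquad Y_n\le L^{2/3}(5/3)^{(\log L)/2}\le L/2 .
\]
Averaging over the $O(\sqrt L)$ possible values of $n$, we find $n\ge L$ with
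\[
\P_1(\T>n,\ Y_n\le L/2)\ge\theta\log L/\sqrt L .
\]
On $\bv(n,n)$, a constant-threshold rule that has not stopped by time $n$ waits through all $n$ inserted reports. Stopping at time $n$ on the displayed event therefore saves at least $n-L/2\ge L/2$. Hence $\cR(\T)\ge\theta\sqrt L\log L$.

\paragraph{Proof of (c).} Condition \eqref{eq:open} implies that the rows of $\alpha_1$ are distinct. So for both $i=0$ and $i=1$, and all $y\ne z$, the function $\log[\alpha_i(\cdot|z)/\alpha_i(\cdot|y)]$ has positive mean under $\alpha_1(\cdot|z)$.

Consider a child of the root, which we call a hub, and report $M\triangleq\lceil C_0\log L\rceil$ of its children. Call the hub \emph{good} if the posteriors of its type under $\P_0$ and under $\P_1$ both give mass at least $1-L^{-3}$ to its true type. By Hoeffding's inequality, if $C_0$ is large, a hub is good with $\P_1$-probability at least $1-L^{-3}$. Reporting a good hub multiplies $\Lambda$ by the ratio of these two masses. It therefore multiplies $Y$ by at least $1-L^{-3}$.

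Let $r\triangleq\lfloor L/(2JM)\rfloor$ and $n_0\triangleq rM$. The base schedule now reports $M$ children of each of $r$ hubs, and then fresh children of the root. The fresh reports are informative with $\gamma=\TV(\eta_0,\eta_1)$. By \eqref{eq:bounded}, $Y_k\ge\theta\sqrt x$ for $k\le n_0$. Let $\tau>n_0$ be the first time with $Y_\tau\le r/2$. Then $Y_k\ge\varepsilon r/2$ for all $k\le\tau$.

The variable $\log\Lambda_{n_0}$ is a sum of $r$ independent terms bounded by $JM$, so its variance is $O(L\log L)$. The later increments are i.i.d.\ and bounded, with positive mean, and the level defining $\tau$ is $O(L)$. By Chebyshev's inequality and Kolmogorov's maximal inequality over $O(L)$ steps, $\tau$ lies in a fixed interval of length $C\sqrt{L\log L}$ with probability at least $1/2$. So some event $E=\{\tau=n\}$ has probability at least $\theta/\sqrt{L\log L}$.

Let $d\triangleq\lfloor\varepsilon r/12\rfloor$. Form $\bv$ by inserting the first $d$ hubs after time $n$, and $\bv'$ by inserting all $r$ hubs. On $\bv$ we have $D_k\le d$ for $k\ge n_0$ and $D_k\le n_0+d$ before that, so condition (i) of Lemma~\ref{lem:two} holds. Condition (ii) holds when all hubs are good, which fails with probability at most $rL^{-3}\le1/r$. Since $d\ge\theta L/\log L$, the lemma gives $\cR(\T)\ge\theta\sqrt L\,(\log L)^{-3/2}$. \qed

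\section{Conclusion}

The history-dependent thresholds of the optimal auditor can be replaced by one running sum of past posteriors. For Markovian cascades, we found exactly when this works uniformly over all patterns of missing data. Under bounded branching, the worst-case price of not knowing the future pattern is of order $c\sqrt{\log(1/c)}$. For unbounded branching, our upper and lower bounds differ by a power of $\log\log(1/c)$, and we leave this gap open. The cascade results also assume that the position of each report in the trace is known. When it is not, Theorem~\ref{thm:general} still applies, but the exact separation condition remains to be found.

\end{document}
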